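\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ed}{\mathrm{d}}
\newcommand{\proj}[1]{\mathscr{P}^{cx}_{\preceq #1}}

\title[Dimension of Wasserstein projections in convex order]{Dimension of Wasserstein projections in convex order: a sharp three-halves law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the backward $W_2$-projection of $\mu$ onto the measures dominated by $\nu$ in convex order has Hausdorff codimension at most $\codim\mu+\frac32\codim\nu$. Both constants are optimal among those independent of the ambient dimension $d$, and $\frac32$ can be replaced by $1$ exactly when $d\le2$. We also find the sharp integrability of the projection when $\mu$ and $\nu$ have densities.
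\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal P_2(\R^d)$ be the set of probability measures on $\R^d$ with finite second moment, equipped with the Wasserstein distance $W_2$. We write $\rho\preceq\nu$ when $\int\varphi\,\ed\rho\le\int\varphi\,\ed\nu$ for every convex function $\varphi$. The object of this work is the backward projection in convex order \cite{ACJ,GJ},
\[
\bar\mu=\proj{\nu}(\mu)\coloneqq\argmin_{\rho\preceq\nu}W_2^2(\rho,\mu)\,,\qquad \mu,\nu\in\mathcal P_2(\R^d)\,.
\]
The minimizer is unique, and it is the image of $\mu$ under a $1$-Lipschitz gradient of a convex function \cite{GJ}. Kim, Kim and Natale \cite{KKN} and, independently, Alfonsi and Jourdain \cite{AJ} proved that $\bar\mu$ is a non-expansive function of $\mu$ and a locally $1/2$-H\"older function of $\nu$.

\subsection{Loss of dimension}
A contraction may collapse a measure, and so may passing to a smaller measure in convex order. We therefore ask how singular $\bar\mu$ can be, given how singular $\mu$ and $\nu$ are. We measure this by the lower Hausdorff dimension
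\[
\dim\rho\coloneqq\inf\{\dim_HA: A\text{ Borel},\ \rho(A)>0\}\,,\qquad \codim\rho\coloneqq d-\dim\rho\,.
\]
No such loss occurs for the forward projection of $\nu$ onto $\{\rho:\mu\preceq\rho\}$, because $\nu$ is a Lipschitz image of it \cite{KR,GLS}.

There is a natural guess for the answer. If $\mu$ and $\nu$ are uniform on the sections of $[-1,1]^d$ by two coordinate subspaces, then $\bar\mu$ is uniform on the intersection of these sections (Remark \ref{rem:cube}). This suggests the usual count for intersections,
\begin{equation}\label{eq:guess}
\codim\bar\mu\le\codim\mu+\codim\nu\,.
\end{equation}

\subsection{Main results}
The guess \eqref{eq:guess} is correct for $d\le2$ (Proposition \ref{prop:plane}) and false for every $d\ge3$. In $\R^3$, for instance, there are measures $\mu,\nu$ of dimension at least $2$ with $\dim\bar\mu\le2/3$. Our main result (Theorem \ref{th:main}) is that, for all $d$ and all $\mu,\nu\in\mathcal P_2(\R^d)$,
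\begin{equation}\label{eq:main}
\codim\bar\mu\le\codim\mu+\frac32\codim\nu\,.
\end{equation}
In an inequality valid for all $d$, neither constant can be lowered, however large the other is taken (Theorem \ref{th:sharp}).

We first treat densities (Theorem \ref{th:density}). If $\mu$ and $\nu$ are absolutely continuous, then so is $\bar\mu$. If they are compactly supported with densities in $L^p$ and $L^q$, then the density of $\bar\mu$ is in $L^r$, where the conjugate exponents satisfy $r'=p'+q'$. This is sharp for $d\ge2$. In particular, bounded densities give a projection in $L^2$, and in general no better.

To deduce \eqref{eq:main} we mollify $\mu$ and $\nu$ and use stability. The exponent $1/2$ of \cite{KKN,AJ} would only give the constant $2$. We gain by moving $\nu$ slightly before mollifying it, along the geodesic towards the metric extrapolation that appears in \cite[Theorem 1]{KKN}. This raises the effective exponent to $2/3$ (Proposition \ref{prop:stab}).

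To our knowledge, the dimension and the integrability of $\bar\mu$ have not been studied before, apart from what can be read off the explicit formulas on the line \cite{ACJ} and for Gaussians \cite{AJ}. The closest work is Gozlan's recent proof \cite{G} of Caffarelli's contraction theorem, extended by Ruan \cite{Ruan}. These papers give conditions under which $\bar\mu=\nu$. We borrow from \cite{G} a comparison of Hessians along martingales, from which the absolute continuity of $\bar\mu$ follows quickly. The structure of optimal couplings that we use comes from \cite{GJ,GLS}. Deriving density bounds from the convexity properties of the determinant goes back to McCann \cite{McCann}.

\section{Projections in convex order and calibrated couplings}

This section collects the facts about $\bar\mu$ that we need. Up to presentation they are known \cite{GJ,GLS}.

Let $\phi:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower semi-continuous. For $z\in\R^d$ and $s>0$, set
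\[
\Gamma(z)\coloneqq\{y: z\in\partial\phi(y)\}\,,\qquad \phi_s(x)\coloneqq\min_y\Big\{\phi(y)+\frac{|x-y|^2}{2s}\Big\}\,.
\]
The set $\Gamma(z)$ is closed and convex, and $\phi$ is affine on it. The Moreau envelope $\phi_s$ is convex with a $1/s$-Lipschitz gradient. The map $T_s\coloneqq(\mathrm{Id}+s\partial\phi)^{-1}=\mathrm{Id}-s\nabla\phi_s$ is a $1$-Lipschitz gradient of a convex function, and
\begin{equation}\label{eq:resolvent}
T_s(y+sz)=y\,,\qquad\nabla\phi_s(y+sz)=z\qquad\text{for }y\in\Gamma(z)\,.
\end{equation}
We write $T\coloneqq T_1$.

Given square-integrable random vectors $X,Y$, we always denote
\[
\bar X\coloneqq\E[Y\,|\,X]\,,\qquad Z\coloneqq X-\bar X\,.
\]
We say that $(X,Y)$ is \emph{calibrated} by $\phi$ if $Y\in\Gamma(Z)$ almost surely. Since $Z$ is a function of $X$, we then also have $\bar X\in\Gamma(Z)$. Hence
\[
T(X)=\bar X\,,\qquad T(Y+Z)=Y\,.
\]
A calibrated pair remains calibrated after conditioning on an event $\{X\in E\}$ of positive probability.

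\begin{lemma}\label{lem:cal}
Let $\mu,\nu\in\mathcal P_2(\R^d)$.
\begin{enumerate}
\item There exists a calibrated pair with $X\sim\mu$ and $Y\sim\nu$.
\item For any such pair, $\bar X\sim\bar\mu$ and $\E|Z|^2=W_2^2(\mu,\bar\mu)$. Moreover $\phi(Y)$ is integrable, and every square-integrable $U$ satisfies
\begin{equation}\label{eq:cal}
\E|X-U|^2\ge\E|Z|^2+\E|\bar X-U|^2-2\big(\E\phi(U)-\E\phi(Y)\big)\,.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Theorem 1.2]{GJ} and \cite[Lemma 2]{GLS}, there is a convex lower semi-continuous $\phi\in L^1(\nu)$ with $\bar\mu=T_\#\mu$ and $\int\phi\,\ed\bar\mu=\int\phi\,\ed\nu$. Strassen's theorem provides $X\sim\mu$ and $Y\sim\nu$ with $\bar X=T(X)$, so that $Z\in\partial\phi(\bar X)$. The variable $\phi(Y)-\phi(\bar X)-Z\cdot(Y-\bar X)$ is nonnegative with mean zero. It therefore vanishes, which gives $Y\in\Gamma(Z)$.

For the second point, $\phi$ has an affine minorant and $\phi(Y)\le\phi(y_0)+Z\cdot(Y-y_0)$ for any $y_0$, so $\phi(Y)$ is integrable. From $\phi(U)\ge\phi(Y)+Z\cdot(U-Y)$ and $\E[Z\cdot Y]=\E[Z\cdot\bar X]$ we get
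\[
\E[Z\cdot(\bar X-U)]\ge\E\phi(Y)-\E\phi(U)\,.
\]
Expanding the square of $X-U=Z+(\bar X-U)$ gives \eqref{eq:cal}. In particular $\E|X-U|^2\ge\E|Z|^2$ whenever the law of $U$ is dominated by $\nu$. The choice $U=\bar X$ is admissible by Jensen's inequality, and it gives equality.
\end{proof}

\begin{remark}\label{rem:cube}
Let $V$ be uniform on $[-1,1]^d$, and let $X,Y$ be its projections onto coordinate subspaces $H_1,H_2$. Then $\bar X$ is the projection of $V$ onto $H_1\cap H_2$, and $Z\perp H_2$. So $(X,Y)$ is calibrated by the convex indicator function of $H_2$. When $H_1+H_2=\R^d$, equality holds in \eqref{eq:guess}.
\end{remark}

\section{Integrability of the backward projection}

We now consider measures with densities. Here $p'$ is the exponent conjugate to $p$, and $|B_R|$ is the volume of the centered ball of radius $R$.

\begin{theorem}\label{th:density}
If $\mu,\nu\in\mathcal P_2(\R^d)$ have densities $f,g$, then $\bar\mu$ has a density $\bar f$. Suppose moreover that $\mu$ and $\nu$ are supported in $B_R$. Let $p,q\in(1,\infty]$ and $r'=p'+q'$. Then
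\begin{equation}\label{eq:Lr}
\|\bar f\|_r^{r'}\le|B_{3R}|\,\|f\|_p^{p'}\,\|g\|_q^{q'}\,.
\end{equation}
If $d\ge2$, there are compactly supported densities $f\in L^p$ and $g\in L^q$ such that $\bar f\notin L^{\tilde r}$ for every $\tilde r>r$.
\end{theorem}

\begin{proof}
Take a calibrated pair and set $\hat Y\coloneqq Y+Z$, so that $T(\hat Y)=Y$ and $\E[\hat Y\,|\,X]=X$. The law of $\hat Y$ has a density $\hat g$, because $T$ maps null sets to null sets.

Let $G$ be the set where $T$ is differentiable and $J\coloneqq\det DT>0$. The fibers $T^{-1}(y)=y+\partial\phi(y)$ are convex, so a fiber that meets $G$ is a single point. Thus $T$ is injective on $G$. The area formula shows that $T(\R^d\setminus G)$ is null, whence $\hat Y\in G$ almost surely. It also gives
\begin{equation}\label{eq:jac}
g(Y)=\hat g(\hat Y)/J(\hat Y)\,.
\end{equation}

Next we use the comparison
\begin{equation}\label{eq:hess}
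DT(X)\ge\E[DT(\hat Y)\,|\,X]
\end{equation}
of symmetric matrices. This is \cite[Lemma 3.1]{G}, and we recall the argument. The convex function $\phi_1$ has the same gradient $Z$ at $X$ and at $\hat Y$. It is therefore affine between them, and $\E[\phi_1(\hat Y)\,|\,X]=\phi_1(X)$. By Jensen's inequality, for every $h\in\R^d$,
\[
\phi_1(X+h)-\phi_1(X)-Z\cdot h\le\E\big[\phi_1(\hat Y+h)-\phi_1(\hat Y)-Z\cdot h\,\big|\,X\big]\,.
\]
The integrand lies in $[0,|h|^2/2]$. Take $h=v/n$ with $v\in\mathbb Q^d$, multiply by $n^2$ and let $n\to\infty$. This gives \eqref{eq:hess}, since $D^2\phi_1=I-DT$.

The right-hand side of \eqref{eq:hess} is positive definite, so $X\in G$ almost surely. By the area formula again, $\bar\mu$ has a density, and $\bar f(\bar X)=f(X)/J(X)$.

To prove \eqref{eq:Lr}, write $[W]_a\coloneqq(\E W^a)^{1/a}$ for $W\ge0$ and $0<a\le\infty$. Then $[f(X)]_{p-1}=\|f\|_p^{p'}$, and similarly for $g$ and $\bar f$. The function $M\mapsto(\det M)^{-1/q'}$ is convex and decreasing on positive definite matrices. So \eqref{eq:hess} yields $[1/J(X)]_{1/q'}\le[1/J(\hat Y)]_{1/q'}$. We have $\frac1{r-1}=\frac1{p-1}+q'$ and $q'=\frac1{q-1}+1$. Two applications of H\"older's inequality, together with \eqref{eq:jac}, give
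\[
[\bar f(\bar X)]_{r-1}\le[f(X)]_{p-1}\,[1/J(\hat Y)]_{1/q'}\le[f(X)]_{p-1}\,[g(Y)]_{q-1}\,[1/\hat g(\hat Y)]_1\,.
\]
The last factor is the volume of $\{\hat g>0\}$. Since $|\hat Y|\le3R$, we obtain \eqref{eq:Lr}.

For the last claim let $d=2$, and let $I_1,I_2,\dots$ be consecutive intervals with $|I_j|=j^{-2}$. Let $V$ have density $c2^{-j}$ on $I_j$. Let $w=2^{-jp'}$ on $I_j$, and let $\tau$ be continuous with slope $2^{-jq'}$ on $I_j$. Take $\xi,\xi'$ uniform on $[-\frac12,\frac12]$, with $V,\xi,\xi'$ independent, and set
\[
X=(w(V)\xi,\,V)\,,\qquad Y=(w(V)\xi+\xi',\,\tau(V))\,.
\]
Then $\bar X=(w(V)\xi,\tau(V))$ and $Z=(0,V-\tau(V))$. As $V-\tau(V)$ is a nondecreasing function of $\tau(V)$, the pair is calibrated by a convex function of the second coordinate.

The density $f$ equals $c2^{j(p'-1)}$ on a rectangle of area $2^{-jp'}j^{-2}$, for each $j$, and vanishes elsewhere. Since $p(p'-1)=p'$, it belongs to $L^p$. Likewise $g\le c2^{j(q'-1)}$ on rectangles of area $2\cdot2^{-jq'}j^{-2}$, so $g\in L^q$. Finally $\bar f=c2^{j(r'-1)}$ on rectangles of area $2^{-jr'}j^{-2}$, so $\bar f\notin L^{\tilde r}$ for $\tilde r>r$. For $d>2$, append the same independent uniform coordinates to $X$ and to $Y$.
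\end{proof}

\section{Dimension of the backward projection on the line and in the plane}

We will use three standard facts; see \cite[Chapter 10]{Falconer} and \cite[Theorems 8.7 and 7.7]{Mattila}.
\begin{itemize}
\item[(D1)] $\dim\rho$ is the $\rho$-essential infimum of $\liminf_{\delta\to0}\log\rho(B(y,\delta))/\log\delta$. In particular $\dim\rho^{\otimes N}\ge N\dim\rho$.
\item[(D2)] If $\iint|x-y|^{-a}\,\ed\rho(x)\,\ed\rho(y)<\infty$, then $\dim\rho\ge a$.
\item[(D3)] Let $A\subset\R^m\times\R$ be Borel. If the slices $\{y:(y,\tau)\in A\}$ have dimension at least $a>0$ for a set of $\tau$ of positive measure, then $\dim_HA\ge a+1$.
\end{itemize}

\subsection{Reduction to Frostman measures}
We call a measure $\rho$ \emph{$\beta$-Frostman} if it has bounded support and $\rho(B(y,\delta))\le C\delta^\beta$ for all $y$ and all $\delta\le1$. Negative $\beta$ is allowed. Simply restricting $\nu$ to a set on which it is Frostman would change the conditional means $\bar X$. The next lemma, valid for all $d$, restores them by reweighting.

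\begin{lemma}\label{lem:loc}
Let $\alpha<\dim\mu$ and $\beta<\dim\nu$, and let $A$ be a Borel set with $\bar\mu(A)>0$. There are an $\alpha$-Frostman probability $\mu'$ and a $\beta$-Frostman probability $\nu'$ such that $\proj{\nu'}(\mu')$ is concentrated on $A$.
\end{lemma}

\begin{proof}
By (D1), the increasing sets
\[
G_n\coloneqq\{y:|y|\le n,\ \nu(B(y,\delta))\le n\delta^\beta\text{ for all }\delta\le2\}
\]
exhaust $\nu$, and each $\nu|_{G_n}$ is $\beta$-Frostman. In the same way, $\mu$ is exhausted by sets on which it is $\alpha$-Frostman. Let $\mathcal H$ be the countable family of sets $G_n\cap B$, where $B$ is a ball with rational center and radius.

Take a calibrated pair, and let $\pi_x$ be the law of $Y$ given $X=x$. For $\mu$-almost every $x$, the measure $\pi_x$ has barycenter $T(x)$ and is concentrated on $\Gamma(x-T(x))\cap\bigcup_nG_n$. Fix such an $x$, and let $C_x$ be the closed convex hull of the support of $\pi_x$. The point $T(x)$ lies in the relative interior of $C_x$, because any hyperplane supporting $C_x$ at the barycenter carries $\pi_x$.

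For $H\in\mathcal H$ with $\pi_x(H)>0$, let $m_H(x)\in C_x$ be the barycenter of $\pi_x(\cdot\,|H)$. Every point of the support of $\pi_x$ is a limit of such points. Their convex hull is thus dense in $C_x$, and so it contains the relative interior of $C_x$. By Carath\'eodory's theorem, $T(x)$ is a convex combination
\begin{equation}\label{eq:cara}
T(x)=\sum_{i=0}^l\lambda_i(x)\,m_{H_i}(x)
\end{equation}
of affinely independent points $m_{H_i}(x)$.

For a given tuple $(H_0,\dots,H_l)$, the set of $x$ admitting such a representation is Borel. On this set the weights are unique, and they are Borel functions of $x$. There are countably many tuples. So we can find one tuple, a constant $c>0$ and a Borel set $E\subset T^{-1}(A)$ with $\mu(E)>0$ such that $\mu|_E$ is $\alpha$-Frostman, and such that \eqref{eq:cara} and $\pi_x(H_i)\ge c$ hold on $E$.

Let $X'\sim\mu'\coloneqq\mu(\cdot\,|E)$. Given $X'=x$, let $Y'$ have law $\sum_i\lambda_i(x)\pi_x(\cdot\,|H_i)$. Then $\E[Y'\,|\,X']=T(X')\in A$, and $(X',Y')$ is calibrated by $\phi$. The law $\nu'$ of $Y'$ is at most $(c\mu(E))^{-1}\nu|_{\bigcup_iH_i}$, so it is $\beta$-Frostman. Lemma \ref{lem:cal} concludes the proof.
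\end{proof}

Consequently, to prove $\dim\bar\mu\ge\Phi(\dim\mu,\dim\nu)$ for a continuous function $\Phi$, it is enough to prove $\dim\bar\mu\ge\Phi(\alpha,\beta)$ when $\mu$ is $\alpha$-Frostman, $\nu$ is $\beta$-Frostman and $\alpha,\beta\le d$.

\subsection{The additive bound}
In the plane, the directions of segments that do not cross vary in a Lipschitz way. This is what makes \eqref{eq:guess} true there.

\begin{proposition}\label{prop:plane}
If $d\le2$, then \eqref{eq:guess} holds for all $\mu,\nu\in\mathcal P_2(\R^d)$.
\end{proposition}

\begin{proof}
Let $\mu,\nu$ be Frostman as above, take a calibrated pair, and let $\bar\mu(A)>0$. We show that $\dim_HA\ge\alpha+\beta-d$. Conditioning on events $\{X\in E\}$ preserves the Frostman properties, so we may assume $\bar X\in A$ almost surely.

If $\PP(Y=\bar X)>0$, then $\nu(A)>0$. If $Z$ has an atom $z$, then $\mu(A+z)>0$. In both cases $\dim_HA\ge\min(\alpha,\beta)$, which suffices. Assume that neither case occurs. The interiors of the sets $\Gamma(z)$ are pairwise disjoint, so only countably many of them are nonempty. Hence $\Gamma(Z)$ almost surely has empty interior, while it carries a non-Dirac measure with barycenter $\bar X$. This forces $d=2$, and $\Gamma(Z)$ is one-dimensional with $\bar X$ in its relative interior.

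We condition once more, over countably many choices of a coordinate axis and of a rational interval on it. After a translation and possibly an exchange of coordinates, there is a constant $\ell>0$ such that
\[
\Gamma(Z)\supset\{(t,a+bt):|t|\le2\ell\}\,,\qquad|b|\le1\,,\qquad|\bar X_1|\le\ell\,,
\]
where $a,b$ are bounded functions of $Z$. We discard a null set, and denote by $\Delta$ the difference between two outcomes.

If $\Gamma(z')$ meets the relative interior of $\Gamma(z)$, then it contains $\Gamma(z)$. Indeed, $y\mapsto\phi(y)-z'\cdot y$ is affine on $\Gamma(z)$ and minimal at a relative interior point. So two of our segments cannot cross, which means that $2\ell|\Delta b|\le|\Delta a|$. Since $\bar X_2=a+b\bar X_1$, it follows that $|\Delta a|\le4|\Delta\bar X|$.

Now apply the monotonicity of $\partial\phi$ to the points $t=\pm\ell$ of one segment and the point $t=0$ of another. This gives
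\[
\ell\,|\Delta Z_1+b\,\Delta Z_2|\le\Delta a\,\Delta Z_2\,.
\]
Thus $Z_2$ varies monotonically with $a$, and $|\Delta Z|\le C|\Delta Z_2|$.

For $\delta\le1$, cover the range of $a$ by at most $C/\delta$ disjoint intervals $I$ of length $\delta$. Let $L_I$ be the diameter of the set of values of $Z$ on $\{a\in I\}$. Since $Z$ is bounded, the previous paragraph gives $\sum_IL_I\le C$. The event $\{\operatorname{dist}(a,I)\le4\delta\}$ confines $Y=(Y_1,a+bY_1)$ to a bounded strip of width $C\delta$. Its probability is therefore at most $C\delta^{\beta-1}$. For fixed $y$, the event $\{a\in I,\ |\bar X-y|\le\delta\}$ confines $X=\bar X+Z$ to $C(1+L_I/\delta)$ balls of radius $\delta$, because $Z$ lies on a Lipschitz graph. For an independent copy $\bar X'$ of $\bar X$ we conclude that
\[
\PP(|\bar X-\bar X'|\le\delta)\le C\sum_I\delta^{\beta-1}(1+L_I/\delta)\,\delta^\alpha\le C\delta^{\alpha+\beta-2}\,.
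\]
By (D2), $\dim_HA\ge\alpha+\beta-2$.
\end{proof}

\section{Dimension of the backward projection in arbitrary dimensions}

\subsection{Stability along the metric extrapolation}
We rely on the non-expansiveness of the projection, \cite[Lemma 2]{KKN} and \cite[Proposition 2.2]{AJ}: for all $\mu,\tilde\mu,\nu\in\mathcal P_2(\R^d)$,
\begin{equation}\label{eq:nonexp}
W_2\big(\proj{\nu}(\mu),\proj{\nu}(\tilde\mu)\big)\le W_2(\mu,\tilde\mu)\,.
\end{equation}
To perturb $\nu$, we first replace $Y$ by $Y+sZ$. By \cite[Theorem 1]{KKN}, the law of $Z$ is the metric extrapolation \cite{GNT} at time $2$ of the geodesic from $\nu$ to the law of $X/2$. Up to a dilation, we are therefore moving $\nu$ along a geodesic towards this extrapolation. The effect is that the calibrating function acquires a Lipschitz gradient.

\begin{proposition}\label{prop:stab}
Let $(X,Y)$ be a calibrated pair with laws $\mu,\nu$, and let $\xi$ be independent of it and uniform on $B_1$. For $s\in(0,1)$ and $\varepsilon\ge0$, let $\nu_{s,\varepsilon}$ be the law of $Y+sZ+\varepsilon\xi$. Then
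\[
W_2\big(\bar\mu,\proj{\nu_{s,\varepsilon}}(\mu)\big)\le s\,W_2(\mu,\bar\mu)+\frac{\varepsilon}{\sqrt s}\,.
\]
\end{proposition}

\begin{proof}
Set $Y_s\coloneqq Y+sZ$ and $\psi\coloneqq(1-s)\phi_s$. By \eqref{eq:resolvent},
\[
X-\E[Y_s\,|\,X]=(1-s)Z=\nabla\psi(Y_s)\,,
\]
so $(X,Y_s)$ is calibrated by $\psi$. Let $U$ have law $\proj{\nu_{s,\varepsilon}}(\mu)$ and be optimally coupled with $X$. The law of $\bar X+sZ=\E[Y_s\,|\,X]$ is dominated by $\nu_{s,0}$, and $\nu_{s,0}\preceq\nu_{s,\varepsilon}$. Hence $\E|X-U|^2\le\E|(1-s)Z|^2$. Inequality \eqref{eq:cal} for the pair $(X,Y_s)$ now gives
\[
\E|\bar X+sZ-U|^2\le2\,\E[\psi(U)-\psi(Y_s)]\le2\,\E[\psi(Y_s+\varepsilon\xi)-\psi(Y_s)]\le\frac{\varepsilon^2}{s}\,.
\]
The second step uses that the law of $U$ is dominated by $\nu_{s,\varepsilon}$. The third uses that $\nabla\psi$ is $1/s$-Lipschitz and that $\xi$ is centered and independent of $Y_s$. The claim follows from the triangle inequality and $\E|Z|^2=W_2^2(\mu,\bar\mu)$.
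\end{proof}

\subsection{The three-halves bound}

\begin{theorem}\label{th:main}
For every $d\ge1$ and all $\mu,\nu\in\mathcal P_2(\R^d)$,
\[
\codim\mu\le\codim\proj{\nu}(\mu)\le\codim\mu+\frac32\codim\nu\,.
\]
In particular, if $\dim\nu=d$, then $\proj{\nu}$ preserves the dimension of every measure.
\end{theorem}

\begin{proof}
The first inequality holds because $\bar\mu$ is a Lipschitz image of $\mu$. For the second, Lemma \ref{lem:loc} lets us assume that $\mu$ is $\alpha$-Frostman and $\nu$ is $\beta$-Frostman. We must show that $\dim\bar\mu\ge d-\kappa$, where
\[
\kappa\coloneqq(d-\alpha)+\tfrac32(d-\beta)\,.
\]

Take a calibrated pair and $s\in(0,1)$. Let $\mu_s$ be the law of $X+s\xi$, and set
\[
\nu_s\coloneqq\nu_{s,s^{3/2}}\,,\qquad\sigma_s\coloneqq\proj{\nu_s}(\mu_s)\,.
\]
The measures $\mu_s$ and $\nu_s$ are supported in a ball independent of $s$. The density of $\mu_s$ is at most $Cs^{\alpha-d}$. Since $Y=T_s(Y+sZ)$ and $T_s$ is $1$-Lipschitz,
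\[
\PP\big(Y+sZ\in B(y,\delta)\big)\le\nu\big(B(T_s(y),\delta)\big)\le C\delta^\beta\qquad\text{for }\delta\le1\,.
\]
So the density of $\nu_s$ is at most $Cs^{\frac32(\beta-d)}$. We apply Theorem \ref{th:density} with $p=q=\infty$, and Proposition \ref{prop:stab} together with \eqref{eq:nonexp}. They show that $\sigma_s$ has a density $f_s$ and that
\begin{equation}\label{eq:approx}
\|f_s\|_2^2\le Cs^{-\kappa}\,,\qquad W_2(\bar\mu,\sigma_s)\le Cs\,,
\end{equation}
with $C$ independent of $s$.

Let $A$ be a Borel set with $\dim_HA<a<d-\kappa$, and choose $\eta>0$ with $a+(1+\eta)\kappa<d$. For any $j_0\ge1$ we can cover $A$ by sets $A_j$, $j\ge j_0$, where $A_j$ is a union of at most $2^{ja}$ balls of radius $2^{-j}$. Let $A_j'$ be the union of the doubled balls, and take $s=2^{-j(1+\eta)}$. Markov's inequality for an optimal coupling, the Cauchy--Schwarz inequality and \eqref{eq:approx} give
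\[
\bar\mu(A_j)\le\sigma_s(A_j')+4^jW_2^2(\bar\mu,\sigma_s)\le C\,2^{-j(d-a-(1+\eta)\kappa)/2}+C\,4^{-j\eta}\,.
\]
The right-hand side is summable in $j$. Letting $j_0\to\infty$, we find $\bar\mu(A)=0$.
\end{proof}

\section{Optimality of the constants}

In this section we build a family of cyclically monotone maps $S_t$ on a subset of $\R^{k+1}$, affine in the parameter $t$. At a sparse sequence of scales, the image of $S_0$ consists of short vertical needles standing on a horizontal lattice. For $t\ne0$ the needles are sheared until their horizontal projections fill the gaps of the lattice. The image of $S_0$ will carry $\bar\mu$, and the images of all the $S_t$ will make up $\nu$.

\subsection{A family of monotone maps}
Fix $k\ge1$. For $j\ge1$ set
\[
n_j=2^{j!}\,,\qquad h_j=n_j^{-k}\,,\qquad s_j=h_j^2\,,\qquad\eta_j=\frac{2^{-j-1}}{k+1}\,,
\]
\[
a_1=1\,,\qquad a_{j+1}=\frac{a_j}{n_j}\,,\qquad b_j=a_{j+1}s_j\,,\qquad c_j=\frac{\eta_jb_j}{h_j}\,.
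\]
Partition $Q=[0,1)^{k+1}$ into half-open boxes with sides $s_j,\dots,s_j,h_j$. These partitions are nested. Let $\zeta_j(z)$ be the center of the box containing $z$, and let $L_j\coloneqq\operatorname{diag}(s_j,\dots,s_j,h_j)$. The set
\[
K\coloneqq\Big\{z\in Q:\big|L_j^{-1}(z-\zeta_j(z))\big|_\infty\le\frac{1-\eta_j}2\ \text{ for all }j\Big\}
\]
has measure at least $1-(k+1)\sum_j\eta_j=\frac12$. For $t\in\R^k$ and $z\in Q$, define
\[
M_j(t)\coloneqq\begin{pmatrix}a_jI_k&c_jt\\c_jt^\top&b_j\end{pmatrix},
\]
\[
S_t(z)\coloneqq\sum_jM_j(t)\zeta_j(z)\,,\qquad u_t(z)\coloneqq\sum_jM_j(t)\zeta_j(z)\cdot\big(z-\tfrac12\zeta_j(z)\big)\,.
\]
Both series converge uniformly in $z$, and both are affine in $t$.

\begin{lemma}\label{lem:family}
Let $t_0\coloneqq(1+\sqrt{k+1})^{-1}$.
\begin{enumerate}
\item If $|t|\le t_0$ and $z,\tilde z\in K$, then $u_t(\tilde z)\ge u_t(z)+S_t(z)\cdot(\tilde z-z)$.
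\item For $j\ge2$, the set $S_0(Q)$ is covered by $n_j^{2k^2+k/j}$ cubes of side $2n_j^{-2k-1}$.
\item For almost every $t\in[-1,1]^k$, the measure $(S_t)_\#\mathrm{Leb}|_Q$ has dimension at least $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first point, write $\zeta_j(z)=\zeta_j(\tilde z)+L_jm$ and $\tilde z=\zeta_j(\tilde z)+L_jw$. Here $m\in\mathbb Z^{k+1}$ and $|w|_\infty\le(1-\eta_j)/2$. The $j$-th term of $u_t(\tilde z)-u_t(z)-S_t(z)\cdot(\tilde z-z)$ equals
\[
\frac12\,L_jM_j(t)L_j\,m\cdot(m-2w)=\frac{b_js_j}2\begin{pmatrix}n_jI_k&\eta_jt\\\eta_jt^\top&1\end{pmatrix}m\cdot(m-2w)\,.
\]
Each $m_i$ is an integer, so $m_i(m_i-2w_i)\ge\eta_jm_i^2$. The diagonal of the last matrix thus contributes at least $\eta_j|m|^2$. The off-diagonal part contributes, in absolute value, at most $\eta_j|t|\,|m|(|m|+\sqrt{k+1})\le\eta_j|m|^2$. So every term is nonnegative.

For the second point, partition $Q$ into boxes with sides $s_j,\dots,s_j,h_{j-1}$. There are $s_j^{-k}h_{j-1}^{-1}=n_j^{2k^2+k/j}$ of them. On each one, $\zeta_1,\dots,\zeta_{j-1}$ and the first $k$ coordinates of $\zeta_j$ are constant. Hence each of the first $k$ coordinates of $S_0$ varies by at most $\sum_{i>j}a_is_j\le2b_j$. The last coordinate varies by at most $\sum_{i\ge j}b_i\le2b_j$. It remains to note that $b_j\le n_j^{-2k-1}$.

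For the third point we average the energy over $t$, as in Kaufman's proof of the projection theorem \cite{Kaufman}. For $i\le k$, the $i$-th coordinate of $S_t(z)$ is $F(z_i)+t_iG(z_{k+1})$, where
\[
F(x)=\sum_ja_j\langle x\rangle_{s_j}\,,\qquad G(x)=\sum_jc_j\langle x\rangle_{h_j}\,,
\]
and $\langle x\rangle_s$ is the center of the grid interval of length $s$ containing $x$. For independent uniform $x,\tilde x\in[0,1)$, let $p_F(w)\coloneqq\PP(|F(x)-F(\tilde x)|\le w)$, and define $p_G$ in the same way. All the summands of $F$ and $G$ are nondecreasing. Keeping only the $j$-th one gives
\begin{equation}\label{eq:pF}
p_F(w)\le\frac{2w}{a_j}+s_j\,,\qquad p_G(w)\le\frac{2w}{c_j}+h_j\qquad\text{for every }j\,.
\end{equation}
We claim that, for every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:theta}
\Theta(w)\coloneqq p_G(w)\Big(\frac{p_F(w)}w\Big)^k\le C_\epsilon w^{-\epsilon}\qquad\text{for all }w>0\,.
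\end{equation}
For $w\ge a_1s_1$ this follows from $\Theta(w)\le w^{-k}$. Otherwise choose $j$ with $a_{j+1}s_{j+1}\le w\le a_js_j$, and set $\lambda\coloneqq\max(1,w/b_j)$. Using \eqref{eq:pF} with the indices $j$ and $j+1$,
\[
\frac{p_F(w)}w\le3\min\Big(\frac{s_j}w,\frac1{a_{j+1}}\Big)=\frac3{a_{j+1}\lambda}\,,\qquad p_G(w)\le\frac{3\lambda h_j}{\eta_j}\,.
\]
Since $h_j/a_{j+1}^k=a_j^{-k}$, we get $\Theta(w)\le3^{k+1}\eta_j^{-1}a_j^{-k}$. The logarithm of this bound is $O((j-1)!)$, whereas $w\le2^{-j!}$. This proves \eqref{eq:theta}.

Now let $z,\tilde z\in Q$ and $t\in[-1,1]^k$ be independent and uniform, and let $\delta>0$. Condition on $z_{k+1}$ and $\tilde z_{k+1}$. Let $l\ge0$ be the least integer with $|G(z_{k+1})-G(\tilde z_{k+1})|\le2^l\delta$. The first $k$ coordinates of $S_t(z)-S_t(\tilde z)$ are conditionally independent. For the $i$-th one to lie in $[-\delta,\delta]$ we need $|F(z_i)-F(\tilde z_i)|\le2^{l+1}\delta$. Given $z_i$ and $\tilde z_i$, we also need $t_i$ to lie in a set of probability at most $2^{1-l}$. Therefore
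\[
\PP\big(|S_t(z)-S_t(\tilde z)|\le\delta\big)\le\sum_{l\ge0}p_G(2^l\delta)\big(2^{1-l}p_F(2^{l+1}\delta)\big)^k\le(4\delta)^k\sum_{l\ge1}\Theta(2^l\delta)\,.
\]
By \eqref{eq:theta} this is at most $C_\epsilon'\delta^{k-\epsilon}$. Hence $\E|S_t(z)-S_t(\tilde z)|^{-a}<\infty$ for all $0<a<k$. We conclude by Fubini's theorem and (D2), applied to rational $a$.
\end{proof}

\subsection{The examples}
We now turn the parameter into one more coordinate. Taking $N$ copies of the construction makes the cost of this coordinate negligible.

\begin{theorem}\label{th:sharp}
Let $k,N\ge1$ and $d=N(k+1)+1$. There are compactly supported probability measures $\mu,\nu$ on $\R^d$ with
\[
\codim\mu\le1\,,\qquad\codim\nu\le N\,,\qquad\codim\bar\mu\ge1+N\,\frac{3k+1}{2k+1}\,.
\]
Consequently \eqref{eq:guess} fails for every $d\ge3$. Moreover, if $C_1,C_2\ge0$ are such that $\codim\bar\mu\le C_1\codim\mu+C_2\codim\nu$ for all $d,\mu,\nu$, then $C_1\ge1$ and $C_2\ge\frac32$.
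\end{theorem}

\begin{proof}
Using polar coordinates, choose $e\in\R^k$ with $|e|=t_0$ such that the conclusion of Lemma \ref{lem:family}(3) holds at $t=\tau e$ for almost every $\tau\in[-1,1]$. For $\mathbf z=(z^1,\dots,z^N)\in K^N$, write
\[
\mathbf S_\tau(\mathbf z)\coloneqq\big(S_{\tau e}(z^1),\dots,S_{\tau e}(z^N)\big)\,,\qquad\sum_{i=1}^Nu_{\tau e}(z^i)=u(\mathbf z)+\tau v(\mathbf z)\,.
\]
The second identity defines the bounded functions $u$ and $v$. On $\R^{d-1}\times\R$, consider the finite convex function
\[
\phi(y,\tau)\coloneqq\sup_{\mathbf z\in K^N}\big\{y\cdot\mathbf z-u(\mathbf z)-\tau v(\mathbf z)\big\}\,.
\]
By Lemma \ref{lem:family}(1), if $|\tau|\le1$ and $y=\mathbf S_\tau(\mathbf z)$, then the supremum is attained at $\mathbf z$. Thus
\begin{equation}\label{eq:subdiff}
(\mathbf z,-v(\mathbf z))\in\partial\phi\big(\mathbf S_\tau(\mathbf z),\tau\big)\,.
\end{equation}

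Let $\mathbf z\in K^N$ and $\tau\in[-1,1]$ be independent and uniform. Define $\mu$ and $\nu$ as the laws of
\[
X\coloneqq\big(\mathbf z+\mathbf S_0(\mathbf z),\,-v(\mathbf z)\big)\,,\qquad Y\coloneqq\big(\mathbf S_\tau(\mathbf z),\,\tau\big)\,.
\]
The map $\mathbf S_0$ is monotone by Lemma \ref{lem:family}(1), so $\mathbf z$ is a $1$-Lipschitz function of $X$. This gives $\dim\mu\ge d-1$. It also gives $\bar X=(\mathbf S_0(\mathbf z),0)$ and $Z=(\mathbf z,-v(\mathbf z))$. By \eqref{eq:subdiff} the pair is calibrated, so $\bar\mu$ is concentrated on $S_0(Q)^N\times\{0\}$. By Lemma \ref{lem:family}(2), this set has Hausdorff dimension at most $2Nk^2/(2k+1)$. That is the stated bound on $\codim\bar\mu$.

For almost every fixed $\tau$, the law of $\mathbf S_\tau(\mathbf z)$ has dimension at least $Nk$, by the choice of $e$ and (D1). If $\nu(A)>0$, then the slices of $A$ are charged by these laws for a set of $\tau$ of positive measure. By (D3), $\dim\nu\ge Nk+1=d-N$.

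Taking $N=1$ and $k=d-2$ disproves \eqref{eq:guess} for $d\ge3$. Constants $C_1,C_2$ as in the statement satisfy $1+N\frac{3k+1}{2k+1}\le C_1+C_2N$. Letting $N\to\infty$ and then $k\to\infty$ gives $C_2\ge\frac32$. Taking $\mu=\delta_0$ and $\nu$ absolutely continuous gives $C_1\ge1$.
\end{proof}

\begin{remark}
For fixed $d\ge3$, Theorems \ref{th:main} and \ref{th:sharp} place the best constant in front of $\codim\nu$ in \eqref{eq:main} between $\frac32-\frac1{4d-6}$ and $\frac32$. We have not determined its exact value.
\end{remark}

\end{document}
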